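# Exact Simulation of Partially Observed Infinite-Dimensional Diffusions in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ solve a semilinear stochastic partial differential equation with additive noise. Suppose that finitely many linear functionals of $X$ are recorded at $n$ equally spaced times, either exactly or with Gaussian error. We construct an algorithm whose output has exactly the law of the whole path given the record. Its expected cost is $O(n)$ if the record is bounded or is generated by the model. Cost is counted in idealised operations on one observation interval, such as a call to an exact solver or a step of linear Gaussian algebra. We assume a strictly dissipative linear part, an injective noise covariance, and a bounded Lipschitz nonlinearity that preserves dissipativity up to a compact term. The nonlinearity need not be small, and the process need not have transition densities. The result covers stochastic reaction-diffusion and Amari equations with bounded nonlinearities. It rests on a linear-time exact sampler for one-dimensional Gibbs measures with unbounded spins and exponentially decaying interactions, under exponential moment conditions.

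**Keywords:** Bernoulli factory; Exact simulation; Guided process; Infinite-dimensional diffusion bridge; Semilinear SPDE; Smoothing

## 1 Introduction

On a separable Hilbert space $H$, let $X$ be the mild solution of the stochastic partial differential equation (SPDE)

$$
dX_t=[AX_t+F(t,X_t)]\,dt+Q^{1/2}\,dW_t,\qquad X_0=x_0. \tag{1.1}
$$

Here $A$ generates a semigroup $(S_t)$ and $W$ is a cylindrical Wiener process. Given a bounded linear map $L:H\to\mathbb R^k$, we record

$$
Y_j=LX_j+\eta_j,\qquad j=1,\dots,n. \tag{1.2}
$$

The errors $\eta_j\sim N(0,\Gamma)$ are independent of each other and of $W$. Any covariance $\Gamma\ge0$ is allowed, and the main case is $\Gamma=0$. Our aim is to simulate the path $(X_t)_{t\le n}$ given $Y=y$. We call this conditioned process the *bridge* through $y$.

For $n=1$ and $\Gamma=0$, this problem was studied by Pieper-Sethmacher, van der Meulen and van der Vaart (2025). Building on Delyon and Hu (2006) and Schauer et al. (2017), they add to (1.1) a drift that steers $LX$ to the observation. The resulting *guided process* serves as the proposal in a Metropolis–Hastings algorithm. They name several observation times as a direction for further work. Pieper-Sethmacher, Avitabile and van der Meulen (2025) develop guided particle filters and Markov chains for noisy observations at several times. To our knowledge, no bound is known on how the cost of these methods grows with $n$.

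This growth is the central difficulty. If the whole state were observed, the Markov property would split the bridge into $n$ independent pieces. Under (1.2), infinitely many coordinates are hidden, and they tie the intervals together. The weight of a proposed path has one factor per interval, so plain rejection or importance sampling should be expected to cost exponentially much in $n$.

Better bounds are known for hidden Markov models under strong mixing conditions, typically upper and lower bounds on the transition density and the likelihood. Exact samples then cost $O(n^3)$ by the method of Deligiannidis et al. (2020) and $O(n^2)$ by that of Lee et al. (2014). Approximate samples cost $O(n\log n)$ (Karjalainen et al., 2023). For finite-range models with strong spatial mixing, there are exact samplers of linear cost (Feng et al., 2022; Anand and Jerrum, 2022; Anand et al., 2023).

Such hypotheses fail for (1.1)–(1.2). The state is unbounded, transition laws from different points can be mutually singular, and for $\Gamma=0$ there is no observation density. Tong and van Handel (2014) prove that certain SPDEs remain ergodic after conditioning, but they require nondegenerate observations and obtain no rate.

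### 1.1 Contribution

Theorem 3.2 shows that, under Assumption 2.1, the bridge through any $y$ can be sampled exactly. For bounded or model-generated data the expected cost is $O(n)$, in the model of computation of Section 2.2. This is the order of cost of simulating (1.1) without conditioning.

The proof has two parts.

1. We write $X=Z+U$, where $Z$ is an Ornstein–Uhlenbeck bridge through the data and $U$ is a correction guided to satisfy $LU_j=0$. The correction is bounded and forgets its past. As in Pieper-Sethmacher, van der Meulen and van der Vaart (2025), the weight contains no stochastic integral. The bridge thereby becomes the image of a one-dimensional Gibbs measure with exponentially decaying, subquadratic interactions (Theorem 3.3).

2. We sample such Gibbs measures exactly at linear cost (Theorem 3.4). The algorithm samples two overlapping halves recursively and joins them at a common regeneration point. Joining alone is slightly biased. We remove the bias by a correction of polynomial cost, which is invoked with superpolynomially small probability.

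Several ingredients have earlier sources. Reducing a dissipative SPDE to a system with fading memory goes back to Kuksin and Shirikyan (2000) and E et al. (2001). Regeneration by random bonds follows Berbee (1987) and Edwards and Sokal (1988). Exchanging parts of two independent samples appears in van den Berg (1993) and, for bridges, in Bladt and Sørensen (2014). Göbel et al. (2024) use a rarely invoked expensive correction to obtain exact samples on finite spaces. What is new here is the representation in the first part, and a correction that needs no evaluation of a normalising constant.

### 1.2 Outline

Section 2 fixes the assumptions and the model of computation. Section 3 states the results, Section 4 describes the algorithm, and Section 5 gives examples. The two parts of the proof occupy Sections 6 and 7. A Gaussian estimate is deferred to Appendix A.

### 1.3 Frequently used notation

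We write $L_t=LS_t$, and $Z$ for the solution of (1.1) with $F=0$. The norm of $L^r(\mathbb P)$ is $\|\cdot\|_r$. Constants $C,c>0$ may change from line to line. They never depend on $n$, $y$ or $\Gamma$.

A *block* is a set $i{:}j=\{i,\dots,j\}$ of sites in $1{:}n$, and $|I|$ is the number of sites in the block $I$. The *gap* $j$ lies between the sites $j$ and $j+1$. We write $I^\circ$ for the set of gaps with both neighbours in $I$.

## 2 Preliminaries

### 2.1 Mild solutions

**Assumption 2.1.** There are constants $\lambda,C_F>0$ and a compact operator $B$ on $H$ such that the following hold.

- (i) $A$ generates a strongly continuous semigroup, and $\langle Az,z\rangle\le-\lambda|z|^2$ for $z\in\operatorname{dom}(A)$.
- (ii) $Q$ is bounded, symmetric, nonnegative and injective. The process $Z$ is well defined in $H$ and has continuous paths.
- (iii) $F$ is continuous, $|F|\le C_F$, and $F(t,\cdot)$ is $C_F$-Lipschitz for every $t\ge0$.
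- (iv) For all $t\ge0$, $x\in H$ and $z\in\operatorname{dom}(A)$,
$$
\langle Az+F(t,x+z)-F(t,x),z\rangle\le-\lambda|z|^2+\langle Bz,z\rangle .
$$
- (v) $L$ is surjective.

Equation (1.1) then has a unique mild solution, and $\|S_t\|\le e^{-\lambda t}$. After a linear change of coordinates in $\mathbb R^k$ we may assume $LL^*=I$. Any other constant spacing of the observations reduces to (1.2) by rescaling time.

### 2.2 The model of computation

Each of the following operations is exact and has unit cost.

- **Scalar operations:** arithmetic, elementary functions, access to a list, and drawing a uniform, Poisson or binomial variable.
- **Solver calls:** solving the deterministic equation (6.3) over one observation interval for a given input path, or evaluating an integral of given paths over one interval.
- **Gaussian operations on one interval:** applying a linear map, conditioning a Gaussian law on $k$ linear functionals, reweighting it by the exponential of a quadratic function, or drawing from it.

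The Gaussian operations do not involve $F$. They are of the kind used in backward filtering and forward guiding (Mider et al., 2021). No operation returns an expectation or a density of the nonlinear equation. Since an operation produces at most one interval of a path, cost of order $n$ is optimal.

### 2.3 Gibbs chains

Let $\gamma_1,\dots,\gamma_n$ be probability measures on a standard Borel space $\mathsf S$. For each block $e$, let $\phi_e$ be a measurable function of the *spins* $(\omega_l)_{l\in e}$. The associated *Gibbs chain* is the probability measure

$$
\mu(d\omega)\propto\exp\Big(\sum_e\phi_e(\omega)\Big)\prod_{l=1}^n\gamma_l(d\omega_l). \tag{2.1}
$$

**Assumption 2.2.** We are given $\beta\in(0,1)$, numbers $b_l\ge1$, measurable functions $h_l:\mathsf S\to[0,\infty)$ and finite constants $(D_t)_{t>0}$ such that the following hold.

- (i) For every block $e$,
$$
|\phi_e|\le\tfrac12\beta^{|e|}v_e,\qquad\text{where}\quad v_e(\omega)=\beta^{|e|}\sum_{l\in e}\big(b_l+h_l(\omega_l)\big).
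$$
- (ii) For $|s|\le t$ we have $\int e^{sh_l}d\gamma_l\le D_t$, and the law proportional to $e^{sh_l}\gamma_l$ can be sampled at expected cost at most $D_t$.
- (iii) Evaluating $h_l$ costs at most $D_1$, and evaluating $\phi_e$ costs at most $D_1|e|$.

The numbers $b_l$ will measure the size of the data near time $l$. We call a nonnegative random sequence $(b_l)$ *tempered* if for every $t>0$ there is a constant $K_t$, independent of $n$, such that

$$
\mathbb E\exp\Big(\sum_lc_lb_l\Big)\le\exp\Big(K_t\sum_lc_l\Big)\qquad\text{for all }(c_l)\in[0,t]^n. \tag{2.2}
$$

Convolution with a fixed nonnegative summable kernel preserves this property.

## 3 Main results

### 3.1 Exact simulation of the bridge

**Assumption 3.1.** The data $y$ are random, possibly constant, and there are $\kappa,K>0$ such that
$$
\mathbb E\exp\Big(\kappa\sum_{j\in J}|y_j|^2\Big)\le K^{|J|}\qquad\text{for every subset }J\subset 1{:}n .
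$$

**Theorem 3.2.** *Let Assumption 2.1 hold. The conditional law of $(X_t)_{t\le n}$ given $Y=y$ has a unique version $\mathcal L^\star_y$ that is weakly continuous in $y$. There is an algorithm, in the model of Section 2.2, with the following properties.*

- *(i) For every $n$, $\Gamma\ge0$ and $y\in(\mathbb R^k)^n$, it has finite expected cost and returns a path with law exactly $\mathcal L^\star_y$.*
- *(ii) Under Assumption 3.1, its cost, averaged over the data and its own randomness, is at most $Cn$. The constant $C$ depends only on $A,F,Q,L,x_0,\kappa$ and $K$.*

### 3.2 Reduction to Gibbs chains

**Theorem 3.3.** *Let Assumption 2.1 hold. For every $n,\Gamma,y$ there are a Gibbs chain $\mu_y$ and a map $\mathcal X_y:\mathsf S^n\to C([0,n];H)$ with the following properties.*

- *(i) The image of $\mu_y$ under $\mathcal X_y$ is the unique weakly continuous version $\mathcal L_y^\star$ of the conditional law.*
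- *(ii) Assumption 2.2 holds with $\beta$ and $(D_t)$ independent of $n,\Gamma,y$, and with*
$$
b_j=C\,\bar y_j^{\,3/2},\qquad \bar y_j=1+\sum_le^{-c|j-l|}|y_l| .
$$
- *(iii) Setting up the chain and evaluating $\mathcal X_y$ each cost at most $Cn$.*

**Theorem 3.4.** *Under Assumption 2.2, Algorithm 1 below has finite expected cost and returns an exact sample of (2.1). If the chain is random, with $\beta$ and $(D_t)$ fixed and $(b_l)$ tempered, then the expected cost is at most $Cn$. Here $C$ depends only on $\beta$, $(D_t)$ and $(K_t)$.*

*Proof of Theorem 3.2.* It remains only to check that Assumption 3.1 makes $(b_j)$ tempered. Put $d_j=1+|y_j|^{3/2}$. Since $td_j\le C_t+\kappa|y_j|^2$, we have $\mathbb E\prod_{j\in J}e^{td_j}\le(K'_t)^{|J|}$ for every $J$. By convexity, $e^{c_jd_j}\le1+(c_j/t)e^{td_j}$ for $c_j\in[0,t]$. Expanding the product gives
$$
\mathbb E\exp\Big(\sum_j c_jd_j\Big)\le\prod_j(1+c_jK_t'/t),
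$$
so $(d_j)$ is tempered. By Jensen's inequality $b_j\le C\sum_le^{-c|j-l|}d_l$, so $(b_j)$ is tempered too. ∎

### 3.3 Remarks on assumptions

Bounded deterministic data satisfy Assumption 3.1. So do data generated by (1.1)–(1.2), even with a different bounded nonlinearity. Indeed, $|X_t-Z_t|\le C_F/\lambda$. Hence $Y$ differs by bounded terms from a centred Gaussian vector, whose covariance matrix has norm at most $C+\|\Gamma\|$ by (A.1). In particular, the bound in Theorem 3.2 is uniform as $\Gamma\to0$.

Boundedness of $F$ is also the standing assumption of Pieper-Sethmacher, van der Meulen and van der Vaart (2025). We add dissipativity because the horizon is long, and we take $Q$ injective. We do not require $F$ to take values in the range of $Q^{1/2}$. Nor do we use the uniform comparison of densities in their Assumption 3.3. That comparison already fails for a scalar equation with constant $F\ne0$, where the density ratio is a nonconstant exponential of the starting point.

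## 4 A recursive algorithm for exact sampling

Throughout this section Assumption 2.2 holds.

### 4.1 Bonds and cuts

Put $\psi_e=\phi_e+\frac12\beta^{|e|}v_e$, so that

$$
0\le\psi_e\le\beta^{|e|}v_e. \tag{4.1}
$$

Let $\pi_l$ be the law proportional to $e^{-a_lh_l}\gamma_l$, where $a_l=\frac12\sum_{e\ni l}\beta^{2|e|}$ and the sum is over blocks in $1{:}n$. Then $\mu\propto\exp(\sum_e\psi_e)\prod_l\pi_l$.

A *configuration* on a block $I$ consists of spins $(\omega_l)_{l\in I}$ and a number $N_e\in\{0,1,\dots\}$ of *bonds* on each block $e\subset I$. Define the finite measure

$$
\nu_I(d\omega,N)=\prod_{l\in I}\pi_l(d\omega_l)\prod_{e\subset I}\frac{\psi_e(\omega)^{N_e}}{N_e!},
$$

and let $\mu_I$ be its normalisation. The spin marginal of $\mu_{1:n}$ is $\mu$.

A gap $j\in I^\circ$ is a *cut* if $N_e=0$ for every $e$ containing both $j$ and $j+1$. At a cut the measure factorises:

$$
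\mathbf 1\{j\text{ is a cut}\}\,\nu_I=\nu_{I_{\le j}}\otimes\nu_{I_{>j}}. \tag{4.2}
$$

Here $I_{\le j}$ and $I_{>j}$ are the parts of $I$ on the two sides of the gap.

Let $I_1,I_2$ be blocks whose union is a block $I$, and let $T\subset(I_1\cap I_2)^\circ$. Define a law on pairs of configurations by

$$
\mu^T_{I_1,I_2}\propto\beta^{\#\{j\in T:\ j\text{ is a cut of both}\}}\;\mu_{I_1}\otimes\mu_{I_2}.
$$

Suppose that each gap is *marked* independently with probability $1-\beta$. Then $\mu^T_{I_1,I_2}$ is the law of an independent pair conditioned to have no marked common cut in $T$. We allow $I_2=\emptyset$, which gives $\mu_I$. Finally, put $\hat b_j=\sum_l\beta^{|j-l|/2}b_l$.

**Lemma 4.1.** *There is a constant $C_0$, depending only on $\beta$ and $(D_t)$, such that the following hold for all $I_1,I_2,T$ as above.*

- *(i) Under $\mu^T_{I_1,I_2}$, each $j\in(I_1\cap I_2)^\circ$ is a common cut with probability at least $e^{-C_0\hat b_j}$.*
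- *(ii) A routine SLOW samples $\mu^T_{I_1,I_2}$ exactly. Its expected cost is at most a finite number $\mathsf s(I)$, which does not otherwise depend on $I_1,I_2,T$. If $(b_l)$ is tempered, then $\|\mathsf s(I)\|_r\le C_r|I|^{C_r}$ for every $r<\infty$.*

The proof is in Section 7.2.

### 4.2 The algorithm

Let $m_0=2^{14}$. For a block $I$ with $|I|\ge m_0$, let $M$ be a central block of $\lceil|I|^{1/2}\rceil$ sites. The two remaining parts of $I$ then differ in length by at most one. Let $I^-$ be the union of $M$ and the left part, and $I^+$ the union of $M$ and the right part.

For $j\in M^\circ$, set $T_j=\{i\in M^\circ:i<j\}$ and

$$
p_j=\tfrac12(1-\beta)e^{-C_0\hat b_j},\qquad r_j=1-(1-\beta)\,\mu^{T_j}_{I,M}(j\text{ is a common cut}).
$$

The number $p_j$ is known, and $r_j$ is not. However, one call of SLOW and one mark give a coin with success probability $r_j$. By Lemma 4.1(i), $r_j\le1-2p_j$.

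We use the following Bernoulli factory of Huber (2016). Given $a>1$, $\varepsilon\in(0,1)$, and independent coins of unknown success probability $r$ with $ar\le1-\varepsilon$, it produces a coin of success probability $ar$. It uses at most $9.5a/\varepsilon$ input coins on average, and a bounded number of scalar operations per coin.

Since $r_j/(1-p_j)\le1-p_j$ and $p_j\le\frac12$, a coin of success probability $r_j/(1-p_j)$ takes at most $19/p_j$ calls of SLOW on average.

> **Algorithm 1: SAMPLE($I$).** The output consists of the spins and cuts of a sample of $\mu_I$.
>
> 1. If $|I|<m_0$, draw from $\mu_I$ with SLOW and return the result.
> 2. Toss a coin of success probability $\prod_{j\in M^\circ}(1-p_j)$. If it fails, go to step 4.
> 3. For each $j\in M^\circ$, toss a coin of success probability $r_j/(1-p_j)$. If all succeed, draw a pair from $\mu^{M^\circ}_{I,M}$ with SLOW and return its first component. Otherwise go to step 4.
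> 4. Independently draw $\sigma^-=\text{SAMPLE}(I^-)$, $\sigma^+=\text{SAMPLE}(I^+)$ and marks on $M^\circ$. Repeat until there is a marked common cut in $M^\circ$.
> 5. Let $j$ be the first marked common cut. Return $\sigma^-$ to the left of $j$, followed by $\sigma^+$ to the right of $j$.

To sample the bridge, run SAMPLE($1{:}n$) for the chain $\mu_y$ and apply $\mathcal X_y$ to the spins.

## 5 Examples

**Example 5.1 (Reaction-diffusion equations).** Let $A$ be self-adjoint with compact resolvent and largest eigenvalue $-\lambda<0$. Let $\Pi$ project onto the eigenvectors with eigenvalue above $-\lambda-C_F$. Then Assumption 2.1(iv) holds with $B=C_F\Pi$ for every $C_F$-Lipschitz $F$.

Theorem 3.2 therefore applies to the Dirichlet heat equation on an interval with space-time white noise and any bounded Lipschitz reaction term. This includes the Michaelis–Menten term $\zeta_1x^2/(1+\zeta_2x^2)$, $\zeta_2>0$, at every positive diffusivity. The observations may be Fourier coefficients or linearly independent weighted averages.

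**Example 5.2 (Stochastic Amari equation).** Let $H=L^2([0,\pi])$, $A=-I$ and $F(x)=\mathcal T(s\circ x)$. Here $\mathcal T$ is an integral operator with square-integrable kernel, and $s$ is bounded and Lipschitz with constant $C_s$. Let $Q$ be injective and of trace class. Then
$$
\langle F(x+z)-F(x),z\rangle\le C_s|z|\,|\mathcal T^*z|\le\tfrac12|z|^2+\tfrac12C_s^2\langle\mathcal T\mathcal T^*z,z\rangle ,
$$
so Assumption 2.1 holds with $\lambda=\frac12$ for any surjective $L$. The semigroup does not smooth. Already for $F=0$, the transition laws from $x$ and $x'$ are singular unless $x-x'\in Q^{1/2}H$.

**Example 5.3 (Finite-dimensional diffusions).** If $H=\mathbb R^d$, condition (iv) is automatic. Condition (i) holds in a suitable inner product whenever all eigenvalues of $A$ have negative real part. The theorem thus covers partially observed elliptic diffusions with additive noise whose drift is a bounded Lipschitz perturbation of a stable linear one. The drift need not be a gradient.

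**Example 5.4 (Strongly mixing hidden Markov models).** Suppose that the initial density, transition density and likelihoods can be evaluated and lie between two positive constants. Suppose also that the reference probability measure can be sampled. The smoothing law is then a Gibbs chain with $\phi_e=0$ for $|e|>2$, $h_l=0$ and constant $b_l$. Theorem 3.4 samples it exactly with $O(n)$ density evaluations on average.

## 6 Proof of Theorem 3.3

We first construct the guided correction. We then derive its weight, condition the Gaussian part, and estimate the interactions.

### 6.1 The guided correction

Fix $\varepsilon\in(0,\frac14]$, to be chosen below. The range of $Q^{1/2}$ and $\operatorname{dom}(A^*)$ are dense, $B$ is compact, and $t\mapsto L_t^*$ is norm continuous. We can therefore choose:

- a finite-dimensional subspace $H_0\subset H$;
- an operator $G^0z=\sum_i\langle z,\varphi_i\rangle g_i$, a finite sum with $\varphi_i\in\operatorname{dom}(A^*)$ and $g_i\in H_0$;
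- operators $G^1_t:\mathbb R^k\to H_0$, polynomial in $t$;

such that

$$
\|Q^{1/2}G^0-B\|\le\varepsilon,\qquad\sup_{t\in[0,1]}\|Q^{1/2}G^1_t-L^*_{1-t}\|\le\varepsilon .
$$

Define the feedback

$$
G_tz=G^0z+\frac{4}{1-t}\,G^1_tL_{1-t}z,\qquad t\in[0,1),
$$

and extend it periodically in $t$. The first term restores dissipativity. The second is a guiding term with target $0$.

For a $C^1$ function $\theta:[0,1)\to H_0$, put
$$
[\theta]=\sup_{t<1}\big(|\theta_t|+(1-t)|\dot\theta_t|\big).
$$

**Lemma 6.1.** *For small enough $\varepsilon$ the following holds. Let $t_0\ge0$, and let $x,f:[0,1)\to H$ be continuous with $\bar f=\sup_t|f_t|<\infty$. Let $\rho$ be a mild solution on $[0,1)$ of*
$$
\dot\rho_t=A\rho_t+F(t_0+t,x_t+\rho_t)-F(t_0+t,x_t)+f_t-Q^{1/2}G_t\rho_t .
$$
*Then $\rho$ extends continuously to $t=1$, with $L\rho_1=0$, and*
$$
|\rho_1|\le e^{-\lambda/2}|\rho_0|+C\bar f,\qquad\sup_t|\rho_t|+[G\rho]\le C(|\rho_0|+\bar f). \tag{6.1}
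$$

*Proof.* Until $\varepsilon$ is fixed, constants do not depend on it. Put $R_t=\bar f+\sup_{s\le t}|\rho_s|$ and $\xi_t=L_{1-t}\rho_t$. By the mild formulation, $\xi$ is $C^1$ and
$$
\dot\xi_t=q_t-\frac4{1-t}L_{1-t}Q^{1/2}G^1_t\xi_t,\qquad |q_t|\le CR_t .
$$

Choose $\tau>0$ such that $L_rL_r^*\ge\frac34I$ for $r\le\tau$. The quadratic form of $L_{1-t}Q^{1/2}G^1_t$ is at least $\frac12|\xi|^2$ when $1-t\le\tau$, and at least $-\frac14|\xi|^2$ for all $t$. Since $|\xi_t|\le R_t$, almost everywhere
$$
\frac d{dt}|\xi_t|\le CR_t-\frac{2|\xi_t|}{1-t}.
$$
Multiplying by $(1-t)^{-2}$ and integrating gives

$$
|\xi_t|\le C(1-t)R_t. \tag{6.2}
$$

Next, Assumption 2.1(iv) yields, in integrated form,
$$
\frac12\frac d{dt}|\rho_t|^2\le-\lambda|\rho_t|^2+\varepsilon|\rho_t|^2+\bar f|\rho_t|-\frac{4|\xi_t|^2}{1-t}+\frac{4\varepsilon|\xi_t||\rho_t|}{1-t}.
$$
To justify this, approximate $\rho$ uniformly on compact subintervals by classical solutions of the linear equation with smooth forcing. The upper bound for $\langle Az,z\rangle$ given by (iv) is continuous in $z\in H$, so the inequality passes to the limit.

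Together with (6.2), this gives
$$
|\rho_t|\le e^{-\lambda t}|\rho_0|+\bar f+C_1\varepsilon R_t .
$$
Fix $\varepsilon$ so that $2C_1\varepsilon\le e^{-\lambda/2}-e^{-\lambda}$. Then $R_t\le2|\rho_0|+4\bar f$. By (6.2) the whole forcing is bounded, so $\rho$ extends continuously to $t=1$, and $L\rho_1=\lim_{t\uparrow1}\xi_t=0$. The bound on $|\rho_1|$ follows from the last display.

Finally, $\dot\xi_t$ and $\frac d{dt}\langle\rho_t,\varphi_i\rangle$ are continuous and bounded by $CR_t$; for the latter we use $\varphi_i\in\operatorname{dom}(A^*)$. With (6.2), this bounds $[G\rho]$. ∎

For a continuous path $Z$, define $U$ and $\theta$ interval by interval through

$$
\dot U_t=AU_t+F(t,Z_t+U_t)-Q^{1/2}\theta_t,\qquad\theta_t=G_tU_t,\qquad U_0=0. \tag{6.3}
$$

The coefficients are Lipschitz on compact subsets of each $[j-1,j)$, so the solution there exists, is unique, and depends causally on $Z$. Write $\theta^j_t=\theta_{j-1+t}$. Lemma 6.1, with $x=Z$ and $f=F(\cdot,Z)$, continues the solution through the integer times and gives

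$$
LU_j=0,\qquad\sup_t|U_t|+\sup_j\,[\theta^j]\le C. \tag{6.4}
$$

Now take two inputs $Z,Z'$ and write $\Delta$ for differences. Apply the lemma to $\rho=\Delta U$, with $x=Z+U'$ and $f=F(\cdot,Z+U')-F(\cdot,Z'+U')$. With $\delta_j=\sup_{[j-1,j]}|\Delta Z|$, we obtain

$$
|\Delta U_j|\le e^{-\lambda/2}|\Delta U_{j-1}|+C\delta_j,\qquad\sup_{[j-1,j]}|\Delta U|+[\Delta\theta^j]\le C(|\Delta U_{j-1}|+\delta_j). \tag{6.5}
$$

### 6.2 The weight

Let $Z$ now be the Ornstein–Uhlenbeck process. Then $Z+U$ solves (1.1) with $W$ replaced by $W-\int_0^\cdot\theta_s\,ds$. Since $\theta$ is bounded and adapted, Girsanov's theorem (Da Prato and Zabczyk, 2014, Theorem 10.14) shows that $Z+U$ has the law of $X$ under $\Psi\cdot\mathbb P$, where
$$
\Psi=\exp\Big(\int_0^n\langle\theta_t,dW_t\rangle-\frac12\int_0^n|\theta_t|^2dt\Big).
$$
The errors $\eta_j$ keep their law and remain independent of $W$.

By (6.4), $Z+U$ and $Z$ produce the same observations $Y^Z_j=LZ_j+\eta_j$. Bayes' formula therefore gives, for bounded measurable $\Phi$ and almost every $y$,

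$$
\mathbb E[\Phi(X)\mid Y=y]=\frac{\mathbb E[\Phi(Z+U)\Psi\mid Y^Z=y]}{\mathbb E[\Psi\mid Y^Z=y]}. \tag{6.6}
$$

Let $\Pi_0$ be the orthogonal projection onto $H_0$. The noise on the $j$th interval enters only through the pair of paths $\zeta_j=(z^j,w^j)$, where
$$
z^j_t=\int_0^tS_{t-s}Q^{1/2}\,dW_{j-1+s},\qquad w^j_t=\Pi_0(W_{j-1+t}-W_{j-1}),\qquad t\in[0,1].
$$
Let $\mathsf S$ be the space of continuous pairs $\zeta=(z,w)$ that start at $0$ and have finite seminorm
$$
\|\zeta\|^2=|z_1|^2+|w_1|^2+\int_0^1\frac{|w_1-w_t|^2}{(1-t)^{3/2}}\,dt .
$$
The number $\varsigma^2=\mathbb E\|\zeta_j\|^2$ is finite and independent of $j$.

Integration by parts gives $\log\Psi=\sum_j\ell(\theta^j,\zeta_j)$, where
$$
\ell(\theta,\zeta)=\langle\theta_0,w_1\rangle+\int_0^1\langle\dot\theta_t,w_1-w_t\rangle\,dt-\frac12\int_0^1|\theta_t|^2dt .
$$
This expression is defined path by path, because $\int_0^1|w_1-w_t|(1-t)^{-1}dt\le\sqrt2\|\zeta\|$. For controls satisfying (6.4), the same inequality gives

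$$
\begin{aligned}
|\ell(\theta,\zeta)|&\le C(1+\|\zeta\|),\\
|\ell(\theta,\zeta)-\ell(\theta',\zeta')|&\le C[\theta-\theta'](1+\|\zeta\|)+C\|\zeta-\zeta'\| .
\end{aligned} \tag{6.7}
$$

### 6.3 The Gaussian bridge

The next lemma is proved in Appendix A.

**Lemma 6.2.** *The Gaussian vector $Y^Z$ is nondegenerate. Given $Y^Z=y$, the pair $(Z,\zeta)$ is generated by a recursion*
$$
\zeta_j=\mathsf m_j(Z_{j-1},y)+\omega_j,\qquad Z_{j-1+t}=S_tZ_{j-1}+z^j_t . \tag{6.8}
$$
*The maps $\mathsf m_j$ are linear. The $\omega_j$ are independent, with centred Gaussian laws $\gamma_j$ on $\mathsf S$ that do not depend on $y$, and $\mathbb E\|\omega_j\|^2\le\varsigma^2$. All the $\gamma_j$ and $\mathsf m_j(\cdot,y)$ can be computed at total cost $Cn$. Moreover:*

- *(i) If all $\omega_l=0$, then $\|\zeta_j\|\le C\bar y_j$.*
- *(ii) Replacing $\omega_i$ by $0$ causes changes that satisfy $\delta_j+\|\Delta\zeta_j\|\le Ce^{-c(j-i)}\|\omega_i\|$ for $j>i$.*

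### 6.4 Completion of the proof

Given $\omega\in\mathsf S^n$, compute $(Z,\zeta)$ from (6.8) and $(U,\theta)$ from (6.3). Put $\mathcal X_y(\omega)=Z+U$ and $\ell_j(\omega)=\ell(\theta^j,\zeta_j)$, and define
$$
\mu_y\propto\exp\Big(\sum_j\ell_j\Big)\prod_j\gamma_j .
$$

**The conditional law.** By (6.6), the image of $\mu_y$ under $\mathcal X_y$ is a version of the conditional law. For fixed $\omega$, both $\mathcal X_y(\omega)$ and $\ell_j(\omega)$ are continuous in $y$, by (6.5) and (6.7). The first bound in (6.7) allows dominated convergence, so this version is weakly continuous. It is the only such version, since the law of $Y$ is equivalent to that of $Y^Z$ and hence has full support.

**The interactions.** Write $\omega^{(i)}=(0,\dots,0,\omega_i,\dots,\omega_n)$, and set
$$
\phi_{j:j}(\omega)=\ell_j(\omega^{(j)}),\qquad\phi_{i:j}(\omega)=\ell_j(\omega^{(i)})-\ell_j(\omega^{(i+1)})\quad(i<j).
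$$
By causality, $\phi_e$ depends only on the spins in $e$. By telescoping, $\sum_e\phi_e=\sum_j\ell_j$.

Let $e=i{:}j$ and $s_e=\bar y_j+\max_{l\in e}\|\omega_l\|\ge1$. Since (6.8) is affine, Lemma 6.2 gives $\|\zeta_j\|\le Cs_e$ for both inputs $\omega^{(i)}$ and $\omega^{(i+1)}$.

Suppose $i<j$, and compare these two inputs. By (6.4), $|\Delta U_i|\le C$. Iterating (6.5) with Lemma 6.2(ii), and using (6.4) once more, we find some $c'\in(0,c]$ with
$$
[\Delta\theta^j]\le C\min\big(1,e^{-c'(j-i)}s_e\big)\le Ce^{-c'(j-i)/2}s_e^{1/2}.
$$
Hence (6.7) gives
$$
|\phi_e|\le Ce^{-c'(j-i)/2}s_e^{3/2}.
$$
For $i=j$ this follows directly from the first bound in (6.7). Assumption 2.2(i) therefore holds with
$$
\beta=e^{-c'/4},\qquad b_l=C\bar y_l^{\,3/2},\qquad h_l(\omega_l)=C\|\omega_l\|^{3/2}.
$$

**The single-site laws.** Under $\gamma_l$, the variable $\|\omega_l\|^2$ is a weighted sum of independent $\chi^2_1$ variables, with total weight at most $\varsigma^2$. Thus $\exp(\|\cdot\|^2/4\varsigma^2)\gamma_l$ has mass at most $\sqrt2$, and its normalisation is Gaussian.

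For $|s|\le t$ we have $sh_l\le C_t+\|\cdot\|^2/4\varsigma^2$, which bounds $\int e^{sh_l}d\gamma_l$. We may also sample the law proportional to $e^{sh_l}\gamma_l$ by rejection from the Gaussian law just described. By Jensen's inequality, the acceptance probability is at least $2^{-1/2}\exp(-C_t-t\int h_l\,d\gamma_l)$. This proves Assumption 2.2(ii).

**The cost.** Compute and store the trajectory $(Z,U)$ for $\omega=0$. Up to time $i-1$, the input $\omega^{(i)}$ produces this stored trajectory. Evaluating $\phi_{i:j}$ therefore takes two runs over at most $j-i+1$ intervals, which proves Assumption 2.2(iii). All the $\bar y_j$ are obtained from one forward and one backward geometric recursion. Evaluating $\mathcal X_y$ takes one run over $n$ intervals. ∎

## 7 Proof of Theorem 3.4

### 7.1 Exactness and cost

We first prove the theorem assuming Lemma 4.1.

**Exactness.** We use induction on $|I|$. Take a pair with law $\mu_I\otimes\mu_M$, together with marks. Call it *successful* if it has a marked common cut in $M^\circ$. By successive conditioning, it is unsuccessful with probability
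$$
\vartheta=\prod_{j\in M^\circ}r_j ,
$$
and its law in that case is $\mu^{M^\circ}_{I,M}$. Steps 2 and 3 return the first component of this law with probability exactly $\vartheta$. It remains to show that steps 4 and 5 produce the law of the first component given success.

Fix $j\in M^\circ$. By (4.2), on the event that $j$ is a common cut,
$$
\begin{aligned}
\nu_{I^-}\otimes\nu_{I^+}&=(\nu_{I_{\le j}}\otimes\nu_{M_{>j}})\otimes(\nu_{M_{\le j}}\otimes\nu_{I_{>j}}),\\
\nu_{I}\otimes\nu_{M}&=(\nu_{I_{\le j}}\otimes\nu_{I_{>j}})\otimes(\nu_{M_{\le j}}\otimes\nu_{M_{>j}}).
\end{aligned}
$$
Exchanging the parts to the right of $j$ maps the first measure to the second. It preserves the set of common cuts in $M^\circ$, and hence the event that $j$ is the first marked common cut.

Summing over $j$ shows that the exchange at the first marked common cut maps the successful part of $\nu_{I^-}\otimes\nu_{I^+}$ onto that of $\nu_I\otimes\nu_M$. The same is then true after normalising both parts. The first component after the exchange is the output of step 5, as required.

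**A recursion for the cost.** Let $\mathsf c(I)$ be the expected cost of SAMPLE($I$) for a fixed chain, and put $x_I=\sum_{j\in M^\circ}p_j$. All the $p_j$ are computed once, at cost $Cn$.

Step 3 is reached with probability at most $e^{-x_I}$. By Lemma 4.1(i) for $(I^-,I^+)$ and successive conditioning, a trial in step 4 fails with probability at most $\prod_{j\in M^\circ}(1-2p_j)\le e^{-x_I}$. The expected number of trials is thus at most
$$
(1-e^{-x_I})^{-1}\le\mathsf k(I):=1+1/x_I .
$$

We store spins and cut indicators in doubly linked lists. The overlap $M$ lies at an end of each of the two lists, so finding the cut and joining the lists costs at most $C|M|$. Wald's identity gives

$$
\mathsf c(I)\le\mathsf k(I)\big(\mathsf a(I)+\mathsf c(I^-)+\mathsf c(I^+)\big),\qquad
\mathsf a(I)=C|M|+Ce^{-x_I}\mathsf s(I)\sum_{j\in M^\circ}p_j^{-1}.
$$

For $|I|<m_0$, put $\mathsf k(I)=1$ and $\mathsf a(I)=\mathsf s(I)$. Let $\mathbb T$ be the deterministic binary tree with root $1{:}n$ in which $I$ has children $I^\pm$. Write $J\succeq I$ if $J$ is $I$ or an ancestor of $I$. Then

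$$
\mathsf c(1{:}n)\le\sum_{I\in\mathbb T}\mathsf a(I)\prod_{J\succeq I}\mathsf k(J)<\infty. \tag{7.1}
$$

**Averaging over the chain.** Now let $(b_l)$ be tempered, so that $(\hat b_l)$ is tempered too. Let $\bar b_I$ be the average of $\hat b_j$ over $M^\circ$. By Jensen's inequality,

$$
1/x_I\le C|I|^{-1/2}e^{C_0\bar b_I}. \tag{7.2}
$$

By (2.2), every moment of $e^{\bar b_I}$ and of $1/p_j$ is bounded uniformly in $I$ and $j$. Since $e^{-x}\le r!\,x^{-r}$, we get $\|e^{-x_I}\|_6\le C_r|I|^{-r/2}$ for every integer $r\ge1$. Take $r$ large. Hölder's inequality and Lemma 4.1(ii) then give

$$
\|\mathsf a(I)\|_2\le C|I|^{1/2}. \tag{7.3}
$$

Let $\mathcal B$ be the set of internal nodes $J\succeq I$. A child has at most three quarters of the length of its parent, so $\sum_{J\in\mathcal B}|J|^{-1/2}\le C$. Consequently, for any subset $\mathcal B'\subset\mathcal B$,
$$
\sum_{J\in\mathcal B'}\bar b_J=\sum_lc_l\hat b_l\qquad\text{with}\quad0\le c_l\le C,\quad\sum_lc_l=|\mathcal B'| .
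$$
By (7.2), $\mathsf k(J)^2\le1+C|J|^{-1/2}e^{2C_0\bar b_J}$. Expand the product over $\mathcal B$ and apply (2.2) to each term. This gives

$$
\mathbb E\prod_{J\in\mathcal B}\mathsf k(J)^2\le\prod_{J\in\mathcal B}\big(1+C|J|^{-1/2}\big)\le C. \tag{7.4}
$$

By (7.1), (7.3), (7.4) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,\mathsf c(1{:}n)\le C\sum_{I\in\mathbb T}|I|^{1/2}.
$$

**Summing over the tree.** We claim that, for a subtree whose root has length $m\ge m_0/2$, the sum of $|I|^{1/2}$ is at most $m-m^{3/4}$. This is clear for a leaf. For an internal node, the children have lengths at least $m/2$, and their lengths add up to $m+\lceil\sqrt m\rceil$. By induction the sum is at most
$$
\sqrt m+m+\lceil\sqrt m\rceil-2(m/2)^{3/4}\le m-m^{3/4},
$$
because $(2^{1/4}-1)m^{3/4}\ge2\sqrt m+1$ for $m\ge2^{14}$. If $n<m_0$, the tree has a single node. In either case $\mathbb E\,\mathsf c(1{:}n)\le Cn$. ∎

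### 7.2 Proof of Lemma 4.1

**Step 1: superposition.** We regard a pair of configurations as one configuration on $I$. The spin at $l$ is the list of the one or two spins present there, and $\pi_l$ becomes the corresponding product law. Add the bond numbers $N_e$, the functions $\psi_e$ and the functions $h_l$ of the two copies. Replace $b_l$ by $2b_l$, and define $v_e$ from these new quantities.

Then (4.1) still holds. By the binomial theorem, the superposition has law proportional to $g\,\nu_I$, where
$$
g(N)=\beta^{\#\{\text{cuts in }T\}} .
$$
The pair is recovered by splitting each $N_e$ binomially, in proportion to the two summands of $\psi_e$. It therefore suffices to treat $g\,\nu_I$.

A bond on $e$ destroys fewer than $|e|$ cuts, so it multiplies $g$ by at most $\beta^{-|e|}$. Let $\mathcal E$ be a family of blocks, and let $N$ have no bonds on $\mathcal E$. Summing over all bond numbers $N'$ supported on $\mathcal E$ and using (4.1), we get

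$$
g(N)\le\sum_{N'}g(N+N')\prod_{e\in\mathcal E}\frac{\psi_e^{N'_e}}{N'_e!}\le g(N)\exp\Big(\sum_{e\in\mathcal E}v_e\Big). \tag{7.5}
$$

**Step 2: a moment bound.** Let $\tilde\pi_l$ be the law proportional to $e^{t_lh_l}\pi_l$, where $t_l=\sum_{e:\,l\in e\subset I}\beta^{|e|}$. It is a product of at most two laws from Assumption 2.2(ii), with exponents bounded in terms of $\beta$. Their normalising constants are bounded below, by Jensen's inequality. Hence $\tilde\pi_l$ can be sampled at bounded expected cost, and $\tilde\pi_l(e^{th_l})\le C_t$ for every $t>0$.

For a block $J\subset I$, let $g_J$ be defined like $g$, counting the cuts in $T\cap J^\circ$. It also satisfies (7.5). Define a probability measure by
$$
\tilde\mu_J(d\omega,N)\propto g_J(N)\prod_{l\in J}\tilde\pi_l(d\omega_l)\prod_{e\subset J}e^{-v_e}\frac{\psi_e^{N_e}}{N_e!}.
$$
For $J=I$, the factors $e^{t_lh_l}$ cancel the factors $e^{-v_e}$ up to a constant. Thus $\tilde\mu_I\propto g\,\nu_I$ is the target.

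Fix $l\in J$ and put
$$
V_l=\sum_{e:\,l\in e\subset J}v_e\le C_\beta\sum_{i\in J}\beta^{|i-l|}(b_i+h_i).
$$
Apply (7.5) to the family of blocks containing $l$, and sum over the other bonds. This shows that the law of $\omega_l$ under $\tilde\mu_J$, given the other spins, has density $f/\tilde\pi_l(f)$ with respect to $\tilde\pi_l$, for a function satisfying $e^{-V_l}\le f\le1$. Two applications of Jensen's inequality give
$$
t\,\tilde\mu_J(h_l\mid\omega_i,\ i\ne l)\le\log\tilde\pi_l(e^{th_l})+\tilde\pi_l(V_l).
$$

The means $m_l=\tilde\mu_J(h_l)$ are finite, because by (7.5) the spin marginal has a bounded density with respect to $\prod_l\tilde\pi_l$. Taking expectations, we obtain
$$
t\,m_l\le C_t+C_\beta\sum_{i\in J}\beta^{|i-l|}(b_i+m_i).
$$
We have $1\le b_i\le\hat b_i\le\beta^{-|i-l|/2}\hat b_l$. Therefore $m^*=\max_lm_l/\hat b_l$ satisfies
$$
t\,m^*\le C_t+C'_\beta(1+m^*),
$$
where $C'_\beta$ does not depend on $t$. The choice $t=2C'_\beta$ gives

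$$
\tilde\mu_J(h_l)\le C\hat b_l\qquad\text{for all }l\in J\subset I. \tag{7.6}
$$

It follows that $\tilde\mu_J(V_l)\le C_0\hat b_l$. The same bound on the mean of $V_l$ holds under any law whose spins satisfy the bounds in (7.6). We enlarge $C_0$ to absorb the doubling of $b_l$ in Step 1.

**Step 3: proof of (i).** Apply (7.5) to the family of blocks containing both $j$ and $j+1$. Given the spins, $j$ is a cut with probability at least $e^{-V_j}$. By Jensen's inequality, its probability under $\tilde\mu_I$ is at least $e^{-C_0\hat b_j}$.

**Step 4: the routine SLOW.** We sample $\tilde\mu_J$ recursively. If $|J|\ge2$, split $J$ at a middle gap $j=j(J)$ into disjoint halves $J_-$ and $J_+$. Repeat the following until acceptance.

1. Draw independent configurations from $\tilde\mu_{J_-}$ and $\tilde\mu_{J_+}$, with bond numbers $N^-$ and $N^+$.
2. For each $e\subset J$ containing $j$ and $j+1$, independently draw $N_e\sim\text{Poisson}(v_e)$.
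3. Accept with probability
$$
\frac{g_J(N)}{g_{J_-}(N^-)\,g_{J_+}(N^+)}\prod_{e\ni j,\,j+1}\Big(\frac{\psi_e}{v_e}\Big)^{N_e}.
$$

This number is at most one. Indeed, each new bond multiplies the first factor by at most $\beta^{-|e|}$, while $\psi_e/v_e\le\beta^{|e|}$. The proposal law times the acceptance probability is proportional to $\tilde\mu_J$, so the output is exact.

If no new bond is drawn, the acceptance probability is at least $\beta$. By (7.6) for the two halves and Jensen's inequality, a trial is therefore accepted with probability at least $\beta e^{-C_0\hat b_j}$.

For $J=\{j\}$, put $j(J)=j$. Draw $\omega_j\sim\tilde\pi_j$ and $N_J\sim\text{Poisson}(v_J)$, and accept with probability $(\psi_J/v_J)^{N_J}$. The same lower bound on the acceptance probability holds.

Apart from its recursive calls, a trial costs at most $C|I|^3$ on average. So does the final recovery of the pair and its cuts. By Wald's identity, the expected cost is at most
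$$
\mathsf s(I)=C|I|^3\sum_J\ \prod_{J'\supseteq J}\beta^{-1}e^{C_0\hat b_{j(J')}},
$$
where $J$ and $J'$ range over the nodes of the bisection tree of $I$.

This tree has fewer than $2|I|$ nodes. Each product has at most $2+\log_2|I|$ factors, and no index $j$ occurs in it more than twice. If $(b_l)$ is tempered, then (2.2) bounds the $L^r$ norm of each product by $C_r|I|^{C_r}$. This proves (ii). ∎

## 8 Discussion and future work

For the equations in Assumption 2.1 and data satisfying Assumption 3.1, conditioning on $n$ observations increases the expected cost of simulation by at most a constant factor. This holds even when the observations are exact.

**Practical performance.** Our constants come from worst-case bounds and are very large. The algorithm also needs them as input. We have not implemented it, and we have not analysed the error caused by replacing the exact solver with a numerical one. Steps 4 and 5 of Algorithm 1 do not use $C_0$, so they may be a useful starting point for a practical approximate sampler.

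**Unbounded nonlinearities.** Boundedness of $F$ makes the interactions subquadratic in the Gaussian spins. This is what supplies the exponential moments in Assumption 2.2. The cubic Allen–Cahn equation is therefore not covered. Treating it would seem to require a non-Gaussian reference process.

## Appendix A: Proof of Lemma 6.2

For $m\ge1$, let $\Sigma=\Sigma_m$ be the covariance matrix of $(Y^Z_1,\dots,Y^Z_m)$ when $Z$ starts from a deterministic point. All constants below are independent of $m$. Since $\|S_t\|\le e^{-\lambda t}$, the $k\times k$ entries of $\Sigma$ satisfy

$$
\|\Sigma_{il}-\mathbf 1_{\{i=l\}}\Gamma\|\le Ce^{-\lambda|i-l|}. \tag{A.1}
$$

**A lower bound for $\Sigma$.** For $a\in(\mathbb R^k)^m$, put $P_t=\sum_{l>t}L^*_{l-t}a_l$. For $\tau\le\frac12$,
$$
\langle\Sigma a,a\rangle\ge\int_0^\infty|Q^{1/2}P_t|^2dt\ge\frac12\int_0^\tau\sum_{l=1}^m|Q^{1/2}(P_{l-r}-P_{l+r})|^2\,dr .
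$$
For $0<r<\tau$ we have
$$
P_{l-r}-P_{l+r}-L^*a_l=(S_r^*-I)L^*a_l+\sum_{i>l}S^*_{i-l-r}(S^*_{2r}-I)L^*a_i .
$$
By Young's inequality, the right side has $\ell^2$ norm in $l$ at most $C|a|\sup_{r\le2\tau}\|(S^*_r-I)L^*\|$. The supremum tends to zero as $\tau\to0$. On the other hand, $|Q^{1/2}L^*a_l|\ge c|a_l|$, because $Q^{1/2}L^*$ is injective on $\mathbb R^k$. A small fixed $\tau$ therefore gives $\Sigma\ge\sigma_0I$, with $\sigma_0>0$ independent of $m$ and $\Gamma$.

**Decay of the inverse.** We use the argument of Combes and Thomas (1973). Fix $l$ and let $\Lambda=\operatorname{diag}(e^{c|i-l|}I_k)_i$. By (A.1), for small $c>0$,
$$
\|\Lambda\Sigma\Lambda^{-1}-\Sigma\|\le C\sum_{r\ge1}e^{-\lambda r}(e^{cr}-1)\le\sigma_0/2 .
$$
Hence $\|\Lambda\Sigma^{-1}\Lambda^{-1}\|\le2/\sigma_0$, which gives

$$
\|(\Sigma^{-1})_{il}\|\le Ce^{-c|i-l|}. \tag{A.2}
$$

**Conditional means.** Start $Z$ at $x$ and condition on the observations $v\in(\mathbb R^k)^m$. By Gaussian regression, the conditional mean of a Wiener integral is obtained by replacing $dW_t$ with $u_t\,dt$, where
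$$
u_t=Q^{1/2}\sum_{l>t}L^*_{l-t}a_l,\qquad a=\Sigma^{-1}(v_l-L_lx)_{l\le m}.
$$
In particular, the conditional mean of $Z_t$ is $\bar Z_t=S_tx+\int_0^tS_{t-s}Q^{1/2}u_s\,ds$. By (A.2), after decreasing $c$,

$$
|u_t|+|\bar Z_t|\le C\Big(e^{-ct}|x|+\sum_le^{-c|t-l|}|v_l|\Big). \tag{A.3}
$$

The conditional mean of $\zeta_1$ is the pair
$$
\Big(\int_0^\cdot S_{\cdot-s}Q^{1/2}u_s\,ds,\ \int_0^\cdot\Pi_0u_s\,ds\Big).
$$
Its seminorm is at most $C\sup_{t\le1}|u_t|$. Let $\mathsf m_j(x,y)$ be this pair for $v=(y_j,\dots,y_n)$. Then

$$
\|\mathsf m_j(x,y)\|\le C\Big(|x|+\sum_{l\ge j}e^{-c(l-j)}|y_l|\Big). \tag{A.4}
$$

**The recursion.** By the Markov property,
$$
\mathsf m_j(Z_{j-1},Y^Z)=\mathbb E[\zeta_j\mid\zeta_1,\dots,\zeta_{j-1},Y^Z].
$$
The residual $\omega_j=\zeta_j-\mathsf m_j(Z_{j-1},Y^Z)$ is centred Gaussian and independent of the conditioning variables. Hence the $\omega_j$ are independent of each other and of $Y^Z$. By orthogonality, $\mathbb E\|\omega_j\|^2\le\varsigma^2$. This proves (6.8).

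The recursion is affine and the residuals are centred. Running it from any time and any starting point with zero residuals therefore produces the corresponding conditional mean. Claim (i) now follows from (A.3) with $x=x_0$, together with (A.4).

For (ii), removing $\omega_i$ changes $Z_i$ by a vector of norm at most $\|\omega_i\|$. After time $i$, the difference follows the recursion with zero data and zero residuals. Now apply (A.3) with $v=0$, followed by (A.4).

**The cost.** The likelihood of $y_{j+1},\dots,y_n$ given $Z_j=x$ is the exponential of a quadratic function of $x$. The law of $\zeta_j$ given $Z_{j-1}$ and the data is obtained by conditioning on $Y^Z_j=y_j$ and reweighting by this likelihood. The normalising factor of these two operations, as a function of $Z_{j-1}$, is the likelihood at time $j-1$. One backward pass, with a bounded number of Gaussian operations per interval, thus gives all the $\gamma_j$ and $\mathsf m_j(\cdot,y)$. ∎
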